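# Shapley-Folkman meets Spencer: the price of convexifying fewer blocks in separable problems with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a separable problem with $m$ linear constraints, the Shapley-Folkman theorem turns any point of the convex relaxation into one with at most $m$ convexified blocks. Dubois-Taine and d'Aspremont proposed to convexify only $q<m$ blocks, in exchange for an error in the constraints. We determine the worst-case size of this error. If each block changes each constraint by at most one, it is $\Theta(\sqrt{m-q})$ in the maximum norm, for all $0\le q\le m$. The upper bound is attained by a deterministic algorithm that does not increase the relaxed cost. The lower bound holds for equality constraints, and up to a factor $O(\log^{3/2}m)$ for inequality constraints when $q\le m-2$. We also show that the square-root law is fragile. Rounding $k$ out of $s$ two-point blocks costs $O(\sqrt k)$ with $s$ constraints, but for $k\le\log s$ it can cost $\Omega(k)$ with $s+s^{0.01}$ constraints.

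## 1. Introduction

This paper concerns the rounding of convex relaxations of the separable problem

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i=1}^n f_i(x_i)\\
\text{subject to}\quad&\sum_{i=1}^n A_ix_i\le b,\qquad x_i\in X_i,\quad i=1,\dots,n,
\end{aligned}\tag{P}
$$

where $b\in\mathbb R^m$. We also allow equality constraints, each counted once. Each index $i$ is called a *block*.

**Assumption 1.1.** Each $X_i$ is nonempty and compact, and $f_i$ is finite and lower semicontinuous on $X_i$.

The size of block $i$ is $D_i=\max_{x,y\in X_i}\|A_i(x-y)\|_\infty$. We number the blocks so that $D_1\ge D_2\ge\cdots$, and put $D_i=0$ for $i>n$.

### 1.1. Motivation

In the convex relaxation of (P), a block may use a convex combination of several points of $X_i$. We then call it *convexified*. Such blocks are responsible for the duality gap: on a convex domain, each costs up to the nonconvexity $\rho(f_i)$ of its objective.

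Dubois-Taine and d'Aspremont [7] solve the relaxation with a Frank-Wolfe method and then trim its output. Exact trimming leaves at most $m+1$ convexified blocks. In [7, Section 4] they instead run $T$ steps of an approximate Carathéodory algorithm, which leaves at most $q=T+1-n$. Their error bound decays exponentially in $T$, at a rate that depends on the instance. We ask how far this trade-off can be improved by any method.

### 1.2. Background

Suppose $D_1\le1$. The two ends of the trade-off are known. At $q=m$ the error is zero, by the Shapley-Folkman theorem [18]. At $q=0$ it is $\Theta(\sqrt m)$, by Spencer's theorem [17] and its extensions to arbitrary starting points [13] and arbitrary sets [1].

In between, put $k=m-q$. One can round $k$ two-point blocks by Spencer's theorem and leave the others fixed. This gives an error of order $\min\{k,\sqrt{k\log(2m/k)}\}$, which is no better than the triangle inequality when $k\le\log m$. To do better, we let the blocks that stay convexified absorb part of the error. The difficulty is that they can only move within their convex hulls.

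### 1.3. Roadmap of the paper and contributions

Section 2 recalls two classical tools, the Carathéodory reduction and Lewis weights.

Section 3 contains the main result, Theorem 3.1: an error of $31D_1\sqrt{m-q}$ is always achievable, without increasing the relaxed cost. This improves the order of the bound above whenever $m-q$ tends to infinity and is $o(m)$. Theorem 3.2 replaces $31D_1$ by $44D_{q+1}$, so the $q$ largest blocks may have any size.

Section 4 gives lower bounds. A simple example shows that $\sqrt{m-q}$ is the right order for equality constraints. For inequality constraints we lose a factor $O(\log^{3/2}m)$.

Section 5 treats inputs with $s<m$ degrees of freedom. We construct instances with $m-s=o(s)$ on which the convexified blocks give no help beyond a constant factor. Thus the main result depends on an almost exact count of constraints, unlike Spencer's theorem. With $k=s-q$, our bounds match when $m-s=O(k)$ or $m-s\ge k\log^2(2s)$. Between these ranges a factor $O(\sqrt{\log\log s})$ remains open.

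### 1.4. Related work

Duality gap bounds from the Shapley-Folkman theorem go back to Aubin and Ekeland [2]. Algorithms attaining them appear in [7,8,19]. Kerdreux, Colin and d'Aspremont [10] proved approximate Shapley-Folkman theorems by sampling.

Our algorithm is a partial coloring walk in the style of Lovett and Meka [14], guided by an exponential potential as in Levy, Ramadas and Rothvoss [11].

The closest work concerns zonotopes. If $q$ independent directions could be used without limit, we could quotient by them, and the cube would become a zonotope of dimension $d=m-q$. Schechtman asked whether Spencer's bound $O(\sqrt d)$ holds for all zonotopes. Bozzai, Reis and Rothvoss [3] proved $O(\sqrt d\log\log\log d)$, also using Lewis weights. We recall, without having checked it, a 2026 preprint of Reis that removes the remaining factor. We do not use these results. Theorem 3.2 contains the zonotope bound as a special case, for which we claim no priority. In our problem the compensating blocks have limited range, and the algorithm must discover which blocks to round.

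The construction in Section 5 combines the CountSketch hashing scheme [5] with a known property of random sign polytopes [12], of which we prove the case we need.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Logarithms are natural. The dual optimal value of (P) is $v^*$. For convex $X_i$, the nonconvexity $\rho(f_i)$ is the supremum of $f_i(\sum_l\alpha_ly_l)-\sum_l\alpha_lf_i(y_l)$ over convex combinations of points of $X_i$.

### 2.1. Representations and Carathéodory

A *representation* $\alpha$ gives each block $i$ finitely many *atoms* $y_l\in X_i$, $l\in I_i$, with positive weights $\alpha_l$ summing to one. Its cost and constraint vector are

$$
F(\alpha)=\sum_i\sum_{l\in I_i}\alpha_lf_i(y_l),\qquad G(\alpha)=\sum_i\sum_{l\in I_i}\alpha_lA_iy_l .
$$

Its *excess* is $\sum_i(|I_i|-1)$. Block $i$ is convexified if $|I_i|>1$, so the excess bounds the number of convexified blocks.

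A *trimming* of $\alpha$ is a representation $\alpha'$ that uses only atoms of $\alpha$ and satisfies $F(\alpha')\le F(\alpha)$. Its *error* is $\|G(\alpha')-G(\alpha)\|_\infty$.

We use the following coordinates. Let $\alpha$ have excess $s$, and pick one base atom in each block. The weights of the other atoms form a vector $z\in\mathbb R^s$, which determines the base weights. Nonnegativity of all weights defines a polytope $P\subset[0,1]^s$, on which

$$
G=\text{const}+Mz,\qquad F=\text{const}+c^\top z .
$$

A column of $M$ belonging to block $i$ has maximum norm at most $D_i$.

**Lemma 2.1.** *Let $\alpha$ be a representation.*

1. *It has a trimming of error zero whose matrix $M$ is injective. This trimming has excess at most $m$.*
2. *If block $i$ is convexified, there is a trimming of error at most $D_i$ that removes one atom from that block.*

*Proof.* If $M\zeta=0$ with $\zeta\ne0$, choose the sign so that $c^\top\zeta\le0$ and move along $\zeta$ until a weight vanishes. Delete the atoms of weight zero and repeat. This proves the first claim. For the second, take two atoms of block $i$ and transfer all the weight of the more expensive one to the other. ∎

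### 2.2. Lewis weights

The next lemma is due to Lewis [15]. It lets us count $m$ constraints with a total weight proportional to a codimension.

**Lemma 2.2.** *Let $W\subset\mathbb R^m$ be a subspace of codimension $d\ge1$. There are weights $w_r\ge0$ and vectors $u_r\in\mathbb R^d$ with $\|u_r\|\le1$, for $r=1,\dots,m$, such that*

$$
\sum_rw_r\le2d,\qquad\sum_rw_ru_ru_r^\top=I_d,\qquad W=\Big\{y:\sum_rw_ry_ru_r=0\Big\}.\tag{1}
$$

*Proof.* Take a $d\times m$ matrix with kernel $W$ and columns $v_r$. These span $\mathbb R^d$, so $\log|\det B|-\sum_r\|Bv_r\|$ attains its maximum over invertible matrices $B$. Replacing $v_r$ by $Bv_r$, we may assume that the maximizer is $I_d$. The first-order condition is

$$
I_d=\sum_{v_r\ne0}v_rv_r^\top/\|v_r\|.
$$

Put $w_r=\|v_r\|$ and $u_r=v_r/w_r$, with $u_r=0$ if $v_r=0$. Taking traces gives $\sum_rw_r=d$. ∎

**Remark 1.** The factor $2$ in (1) leaves room for computation. The iteration of Cohen and Peng [6] approximates these weights within any fixed factor greater than one in polynomial time. After scaling, it gives $w_r'\in[\sqrt2w_r,2w_r]$. Omit zero columns and put $\Sigma=\sum_rv_rv_r^\top/w'_r$ and $u'_r=\Sigma^{-1/2}v_r/w'_r$. These satisfy (1). The norm $\|u_r'\|$ is unchanged by an invertible linear map applied to all the $v_r$. In the position used in the proof we have $\Sigma\succeq I_d/2$, so $\|u'_r\|\le1$.

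## 3. Trimming below the Shapley-Folkman bound

In Sections 3.1 and 3.2 we fix a representation of excess $s>q$ whose matrix $M$ is injective. Put

$$
k=s-q,\qquad d=m-q\ge k.
$$

Split the coordinates into a set $S$ of size $k$ and a set $J$ of size $q$. We assume that the entries of the column submatrix $M_S$ lie in $[-1,1]$. No bound on $M_J$ is needed.

Let $(w_r,u_r)$ be given by Lemma 2.2 for the range $W$ of $M_J$. For a set $R$ of rows, write $w(R)=\sum_{r\in R}w_r$.

### 3.1. Obtaining directions

In a standard partial coloring walk, freezing a set $R$ of rows costs $|R|$ dimensions. We may have to freeze far more than $k$ rows. The key lemma shows that, with the help of the coordinates in $J$, the effective cost is only $2w(R)$.

**Lemma 3.1.** *Let $R$ be a set of rows, and let $\ell<k$ homogeneous linear equations on $\mathbb R^s$ be given. There are solutions $\zeta^1,\dots,\zeta^{k-\ell}$ of these equations such that*

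$$
(M\zeta^j)_r=0\quad\text{for all $j$ and all } r\in R,\tag{2}
$$

$$
\sum_j(M\zeta^j)_r^2\le2k\quad\text{for all } r,\tag{3}
$$

$$
\sum_j\|\zeta^j_S\|^2\ge k-\ell-2w(R).\tag{4}
$$

*Proof.* For $(g,h)\in\mathbb R^k\times\mathbb R^d$, define

$$
\varphi_r(g,h)=(M_Sg)_r+\sqrt k\,u_r^\top h .
$$

Each $\varphi_r$ is a linear form of squared norm at most $2k$. Impose the $d$ equations

$$
\sqrt k\,h=\sum_{r\in R}w_r\varphi_r(g,h)u_r.\tag{5}
$$

Given a solution, put $y_r=\varphi_r(g,h)$ for $r\notin R$ and $y_r=0$ for $r\in R$. By (1) and (5),

$$
\sum_rw_r\big(y_r-(M_Sg)_r\big)u_r=\sqrt k\,h-\sum_{r\in R}w_r\varphi_r(g,h)u_r=0 .
$$

Thus $y-M_Sg\in W$. Since $M_J$ is injective, there is a unique $\zeta$ with $\zeta_S=g$ and $M\zeta=y$. It depends linearly on $(g,h)$.

The solutions of (5) whose $\zeta$ satisfies the $\ell$ given equations form a space of dimension at least $k-\ell$. Choose orthonormal vectors $(g^j,h^j)$, $j=1,\dots,k-\ell$, in this space, and let $\zeta^j$ be the corresponding directions. Then (2) holds by construction. Bessel's inequality gives $\sum_j\varphi_r(g^j,h^j)^2\le2k$ for every $r$, which implies (3).

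By (1), the matrix with columns $\sqrt{w_r}u_r$ has operator norm one. Hence (5) gives

$$
k\sum_j\|h^j\|^2\le\sum_{r\in R}w_r\sum_j\varphi_r(g^j,h^j)^2\le2k\,w(R).
$$

Since $\|g^j\|^2=1-\|h^j\|^2$, inequality (4) follows. ∎

### 3.2. Removing half of the surplus atoms

Assume $k\ge16$, and let $z^0$ be the coordinates of the given representation. Set

$$
L=\log\frac{128d}{k},\qquad\lambda=\sqrt{8kL},\qquad\eta=\sqrt{\frac L{2k}},
$$

so that $\eta\lambda=2L$. Write $\delta(z)=M(z-z^0)$ and define

$$
H(z)=\sum_rw_r\cosh(\eta\delta_r(z)),\qquad
\Phi(z)=\big\|z_S-\tfrac12\mathbf 1\big\|^2-\frac k{4L}\log H(z).
$$

The numbers $\pi_r(z)=w_r\cosh(\eta\delta_r(z))/H(z)$ sum to one. We score a direction $\zeta$ by

$$
Q_z(\zeta)=\|\zeta_S\|^2-\frac18\sum_r\pi_r(z)(M\zeta)_r^2 .
$$

> **Algorithm 1** (one trimming phase)
>
> Start from $z=z^0$. While fewer than $k/2$ atoms, base atoms included, have weight zero:
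>
> 1. Let $R=\{r:|\delta_r(z)|=\lambda\}$.
> 2. Apply Lemma 3.1 with the equation $c^\top\zeta=0$ and, for each atom of weight zero, the equation that keeps its weight zero.
> 3. Among the resulting directions, take one $\zeta$ maximizing $Q_z$. Choose its sign so that $\nabla\Phi(z)^\top\zeta\ge0$.
> 4. Replace $z$ by $z+t\zeta$, where $t\le L^{-1/2}$ is largest subject to $z+t\zeta\in P$ and $\|\delta(z+t\zeta)\|_\infty\le\lambda$.

The algorithm does not control the speed of the coordinates in $J$. If their movement makes a weight vanish, we lose one dimension, but we also remove an atom.

**Proposition 3.1.** *Algorithm 1 stops after $O(m)$ steps. It returns a trimming of excess at most $q+k/2$ and error at most $\sqrt{8k\log(128d/k)}$.*

*Proof.* We show by induction that each step is well defined and does not decrease $\Phi$. Suppose $\Phi(z)\ge\Phi(z^0)$. The first term of $\Phi$ lies in $[0,k/4]$ on $P$, so

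$$
H(z)\le e^LH(z^0)\le2d\,e^L.
$$

It follows that

$$
w(R)\le\frac{H(z)}{\cosh(2L)}\le4d\,e^{-L}=\frac k{32}.
$$

Step 2 uses $\ell\le k/2+1\le9k/16$ equations. By (3) and (4),

$$
\sum_jQ_z(\zeta^j)\ge\frac{7k}{16}-\frac k{16}-\frac k4=\frac k8 .
$$

There are at most $k$ directions, so the chosen one has $Q_z(\zeta)\ge1/8$.

For $0\le t\le L^{-1/2}$, inequality (3) gives $|\eta t(M\zeta)_r|\le1$. For $|x|\le1$ we have $e^x\le1+x+x^2$, and therefore

$$
\cosh(a+x)\le\cosh a+x\sinh a+x^2\cosh a.
$$

Together with $\log(1+x)\le x$, this yields

$$
\log H(z+t\zeta)\le\log H(z)+t\,\nabla\log H(z)^\top\zeta+t^2\eta^2\sum_r\pi_r(z)(M\zeta)_r^2 .
$$

Since $k\eta^2/(4L)=1/8$, we obtain

$$
\Phi(z+t\zeta)\ge\Phi(z)+t\nabla\Phi(z)^\top\zeta+t^2Q_z(\zeta)\ge\Phi(z)+t^2/8 .
$$

This completes the induction.

Because $H\ge H(z^0)$, the total increase of $\Phi$ is at most $k/4$. Hence there are at most $2kL=O(d)$ steps with $t=L^{-1/2}$. Every other step adds a row to $R$ or makes a new weight vanish, and neither event is ever undone. The algorithm therefore stops after $O(m)$ steps. At that point at least $k/2$ weights are zero, the cost is unchanged, and $\|\delta(z)\|_\infty\le\lambda$. ∎

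### 3.3. Trimming the solution

We now repeat the phase until the excess reaches $q$.

**Theorem 3.1 (Main result).** *Let $0\le q\le m$. Every representation has a trimming of excess at most $q$ and error at most*

$$
31\,D_1\sqrt{m-q}.
$$

*More precisely, let $s$ be its excess and $k=\min\{s,m\}-q$. The error can be taken to be zero if $k\le0$, and otherwise at most*

$$
D_1\min\Big\{k,\ 14\sqrt{k\log\frac{128(m-q)}k}\Big\}.\tag{6}
$$

*Proof.* Lemma 2.1 handles the cases $k\le0$ and $D_1=0$, and gives the bound $D_1k$. For the other bound, scale so that $D_1=1$, and put $d=m-q$ and $L=\log(128d/k)$.

Apply Lemma 2.1(1). If the excess is at least $q+16$, run Algorithm 1 with any $S$ of the required size, and repeat. When the excess is below $q+16$, finish with Lemma 2.1(2).

Before phase $j=0,1,\dots$, the excess is at most $q+k2^{-j}$. The function $x\mapsto x\log(128d/x)$ is increasing on $(0,d]$, and $L\ge7\log2$. The total error of the phases is therefore at most

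$$
\sum_{j\ge0}\sqrt{8k2^{-j}(L+j\log2)}\le\sqrt{8kL}\sum_{j\ge0}2^{-j/2}\Big(1+\frac j{14}\Big)\le12\sqrt{kL}.
$$

The final steps add at most $\min\{k,15\}\le\sqrt{15k}\le2\sqrt{kL}$. This proves (6). By the same monotonicity, $14\sqrt{kL}\le14\sqrt{d\log128}\le31\sqrt d$. ∎

The procedure is deterministic. By Remark 1 and Proposition 3.1, it uses polynomially many real arithmetic operations and evaluations of elementary functions.

If we count convexified blocks instead of atoms, the $q$ largest blocks drop out of the bound.

**Theorem 3.2.** *Let $0\le q\le m$. Every representation has a trimming with at most $q$ convexified blocks and error at most $44\,D_{q+1}\sqrt{m-q}$.*

*Proof.* Apply Lemma 2.1(1), and call the blocks $i\le q$ large. Set aside the large blocks that have three or more atoms, and let $a$ be their number. The remaining blocks have total excess $s\le m-2a$. It suffices to reduce this to $q'=q-a$.

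If $s\le q'$, we are done. Otherwise $q-a<m-2a$, so $m-q'<2(m-q)$.

The remaining large blocks contribute at most $q'$ columns to $M$, now and after any further trimming. We run the proof of Theorem 3.1 with target $q'$, always placing these columns in $J$ and applying Lemma 2.1(2) only to other blocks. The argument then uses only the bound $D_{q+1}$ on columns. The error is at most $31D_{q+1}\sqrt{2(m-q)}\le44D_{q+1}\sqrt{m-q}$. ∎

**Remark 2.** To recover the zonotope bound, let $Z=B[-1,1]^m\subset\mathbb R^d$ with $B$ of rank $d$, and let $v_i=Ba_i$ with $\|a_i\|_\infty\le1$. Take blocks $\{\pm a_i\}$, together with $q=m-d$ blocks $\{\pm\Lambda g_j\}$, where the $g_j$ form a basis of $\ker B$. Give all atoms weight $1/2$ and cost zero. For large $\Lambda$, the error bound forces the last $q$ blocks to stay convexified, so all the others are rounded. Applying $B$ gives signs with $\sum_i\pm v_i\in88\sqrt d\,Z$.

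### 3.4. Final reconstruction

**Corollary 3.1.** *Suppose that all $X_i$ are convex, and that a representation satisfies $F(\alpha)\le v^*+\varepsilon$ and $G(\alpha)\le b+\varepsilon\mathbf 1$. For every $0\le q\le m$, one can construct points $\bar x_i\in X_i$ with*

$$
\sum_if_i(\bar x_i)\le v^*+\varepsilon+q\max_i\rho(f_i),\qquad
\sum_iA_i\bar x_i\le b+\big(\varepsilon+44D_{q+1}\sqrt{m-q}\big)\mathbf 1 .
$$

*The same holds for equality constraints, with two-sided errors in both the hypothesis and the conclusion.*

*Proof.* Take $\alpha'$ from Theorem 3.2, and let $\bar x_i$ be the weighted average of its atoms in block $i$. Then $\sum_iA_i\bar x_i=G(\alpha')$. The objective exceeds $F(\alpha')$ by at most $\rho(f_i)$ for each convexified block. ∎

Under the assumptions of [7], $K$ iterations of their first stage provide such a representation with $\varepsilon=2D_{\mathcal C}/\sqrt{K+1}$ [7, Theorem 3.1]. Here $D_{\mathcal C}$ is the Euclidean diameter of the set of vectors $\sum_i(f_i^{**}(x_i),A_ix_i)$ with $x_i\in\operatorname{conv}X_i$, and $f_i^{**}$ is the convex envelope of $f_i$.

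## 4. Lower bounds

Consider all instances with $m$ constraints and $D_1\le1$, and all representations of excess at most $s$. Let $E(m,s,q)$ be the supremum, over these, of the least error of a trimming of excess at most $q$.

Our examples share one form. Given $A\in[-1,1]^{m\times n}$, let $X_i=[0,1]$, and let $A_i$ be the $i$th column of $A$. The *central representation* gives weight $1/2$ to the atoms $0$ and $1$ of every block. A trimming with at most $q$ convexified blocks changes $G$ by $Az$, where $z$ has at least $n-q$ entries equal to $\pm1/2$.

### 4.1. Equality constraints

**Theorem 4.1.** *If $q<s\le m$, then $E(m,s,q)\ge\sqrt{(s-q)/8}$. Consequently, for $q\le m\le s$,*

$$
\sqrt{(m-q)/8}\le E(m,s,q)\le31\sqrt{m-q}.
$$

*Proof.* For $s\le m$, take the $m\times s$ matrix $A_{ri}=\cos(2\pi ri/m-\pi/4)$. We have

$$
2A_{ri}A_{rj}=\cos\frac{2\pi r(i-j)}m+\sin\frac{2\pi r(i+j)}m,
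$$

so $A^\top A=(m/2)I_s$. If $z$ has $s-q$ entries equal to $\pm1/2$, then

$$
\|Az\|_\infty\ge\|Az\|/\sqrt m=\|z\|/\sqrt2\ge\sqrt{(s-q)/8}.
$$

The second claim follows from the case $s=m$ and Theorem 3.1. ∎

**Remark 3.** The example limits every method, whether or not it trims. Take $s=m$, objectives $f_i(x_i)=4x_i(1-x_i)$, and constraints $Ax=b$ with $b=A\mathbf 1/2$. Then $\rho(f_i)=1$, $v^*=0$ and $D_{\mathcal C}=m/\sqrt2$. The objective equals $m-4\|x-\mathbf 1/2\|^2$. Hence any $x$ of cost at most $v^*+q\max_i\rho(f_i)$ satisfies

$$
\|Ax-b\|_\infty\ge\sqrt{(m-q)/8},\qquad\|Ax-b\|\ge\tfrac12D_{\mathcal C}\sqrt{1-q/m}.
$$

Halving the nonconvexity term thus costs a constant fraction of the whole diameter. This is consistent with the exponential bounds of [7, Section 4], but those bounds cannot be small in this range.

### 4.2. Inequality constraints

For inequalities, only increases of $G$ matter. The next result shows that this saves at most a polylogarithmic factor. Below, $C$ denotes absolute constants.

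We use the theorem of Garnaev and Gluskin [9] in the following form. With probability at least $1/2$, every vector $y$ in a uniformly random subspace of $\mathbb R^m$ of codimension $j\ge1$ satisfies

$$
\|y\|\le C\sqrt{\log(em/j)/j}\ \|y\|_1.\tag{7}
$$

**Proposition 4.1.** *For $0\le q\le m-2$, there are an instance of (P) with $m$ inequalities and $D_1\le1$, and a representation $\alpha$ optimal for its relaxation, with the following property. Every trimming of $\alpha$ with at most $q$ convexified blocks violates some constraint by at least $\sqrt{m-q}/(C\log^{3/2}m)$.*

*Proof.* Put $k=m-q$, $j=\lfloor k/2\rfloor$ and $n=m-j$. Let $U$ be a uniformly random $m\times n$ matrix with orthonormal columns.

For fixed unit vectors $a,a'$, concentration on the sphere gives $\mathbb P(|a^\top Ua'|>t)\le2e^{-mt^2/2}$. There are at most $m^{2\kappa}$ submatrices with at most $\kappa$ rows and at most $\kappa$ columns. The norm of each is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^\kappa$. By a union bound, we can fix $U$ such that (7) holds on its range and, for $\kappa\in\{1,k\}$, all these submatrices have norm at most $C\sqrt{\kappa\log m/m}$.

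Let $\nu=\max_{r,i}|U_{ri}|\le C\sqrt{\log m/m}$. Take $A=U/\nu$, $b=A\mathbf 1/2$ and the objective $-\mathbf 1^\top Ax$. Summing the constraints shows that the central representation is optimal.

Consider a trimming with displacement $z$ and largest violation $\lambda$, and put $y=Uz$. The cost has not increased, so $\mathbf 1^\top y\ge0$. Also $y\le\nu\lambda\mathbf 1$. Therefore $\|y\|_1\le2m\nu\lambda$.

Choose a set $S$ of $k-j$ coordinates on which $|z_i|=1/2$. Sort the entries of $y$ by decreasing magnitude and split them into groups $T_1,T_2,\dots$ of size $k$, the last possibly smaller. As in [4], $\|y_{T_{l+1}}\|\le\|y_{T_l}\|_1/\sqrt k$. Since $z=U^\top y$,

$$
\sqrt{\frac k8}\le\|z_S\|\le C\sqrt{\frac{k\log m}m}\Big(\|y\|+\frac{\|y\|_1}{\sqrt k}\Big)\le\frac{C\log m}{\sqrt m}\|y\|_1\le C\lambda\log^{3/2}m .\qquad∎
$$

## 5. Extension to representations of smaller excess

Spencer's bound keeps its order when the number of rows is doubled. One might therefore expect that rounding $k$ out of $s$ blocks costs $O(\sqrt k)$ whenever $m=O(s)$. We now show that this is false.

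The example has two groups of rows. The first group, of size $s$, forces the large entries of $z$ to be visible in a short linear sketch of $z$. The second, much smaller, group forces the sketch to be small.

Fix integers $1\le p\le k\le s$. On $\mathbb R^{p^2}$, consider the norm

$$
N(x)=\max\{\|x\|_\infty,\ \|x\|/\sqrt p\}
$$

and its dual norm $N^*$. The next two lemmas are proved in Appendix A.

**Lemma 5.1.** *There is a set $\Xi\subset\{-1,1\}^{p^2}$ of size at most $64^p$ such that $\max_{\xi\in\Xi}\xi^\top y\ge N^*(y)/8$ for all $y$.*

**Lemma 5.2.** *Let $T=\lceil8pk\log(2s)\rceil$. There are $p^2\times s$ matrices $U_1,\dots,U_T$, whose columns are signed standard basis vectors, with the following properties.*

1. *The matrix $\Gamma=\frac1T\sum_tU_t^\top U_t$ has unit diagonal, and its other entries have magnitude at most $1/\sqrt{pk}$.*
2. *Every $\sigma\in\{-1,0,1\}^s$ with exactly $k$ nonzero entries satisfies $\frac1T\sum_tN(U_t\sigma)\le5\sqrt{k/p}$.*

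**Proposition 5.1.** *If $1\le p\le k\le s$ and $m-s\ge e^{7p}k\log(2s)$, then $E(m,s,s-k)\ge\sqrt{pk}/82$.*

*Proof.* Let $A$ consist of the $s$ rows of $\sqrt{pk}\,(\Gamma-I_s)$ and the rows $\xi^\top U_t$ for $\xi\in\Xi$ and $t\le T$. All entries lie in $[-1,1]$. The second group has at most

$$
10p\,64^pk\log(2s)\le e^{7p}k\log(2s)
$$

rows, so we can pad $A$ with zero rows to obtain exactly $m$.

Let $z$ have $k$ entries equal to $\pm1/2$. Let $\sigma$ record their signs and vanish elsewhere, and put $\lambda=\|Az\|_\infty$. The first group of rows gives

$$
|\sigma^\top(\Gamma-I_s)z|\le\lambda\sqrt{k/p}.
$$

The second group and Lemma 5.1 give $N^*(U_tz)\le8\lambda$ for all $t$. Hence

$$
\sigma^\top\Gamma z\le\frac1T\sum_tN(U_t\sigma)\,N^*(U_tz)\le40\lambda\sqrt{k/p}.
$$

Combining these, $k/2=\sigma^\top z\le41\lambda\sqrt{k/p}$. ∎

**Theorem 5.1.** *There is an absolute constant $C$ such that, for $0\le q<s\le m$ and $k=s-q$,*

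$$
\frac1C\min\Big\{k,\sqrt{k\log\Big(2+\frac{m-s}{k\log(2s)}\Big)}\Big\}\le E(m,s,q)\le C\min\Big\{k,\sqrt{k\log\Big(2+\frac{m-s}k\Big)}\Big\}.
$$

*The two sides have the same order if $m-s=O(k)$ or $m-s\ge k\log^2(2s)$.*

*Proof.* The upper bound is (6), since $m-q=k+(m-s)$.

For the lower bound, put $x=(m-s)/(k\log(2s))$. If $x<e^7$, use Theorem 4.1. Otherwise use Proposition 5.1 with $p=\min\{k,\lfloor(\log x)/7\rfloor\}$.

Finally, if $m-s=O(k)$, both sides are $\Theta(\sqrt k)$. If $m-s\ge k\log^2(2s)$, then $x\ge\sqrt{(m-s)/k}$, so the two logarithms differ by a factor of at most two. ∎

For example, let $k\le\log s$. With $m=s$, the worst-case price of removing $k$ atoms is $\Theta(\sqrt k)$. With $m=s+\lceil s^{0.01}\rceil$, it is $\Theta(k)$, which is already achieved by applying Lemma 2.1(2) $k$ times.

## Appendix A. Technical lemmas

*Proof of Lemma 5.1.* Every sign vector has $N$-norm $\sqrt p$, so $\|y\|_1\le\sqrt p\,N^*(y)$.

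Fix $y$ with $N^*(y)=1$, and choose $x$ with $N(x)=1$ and $x^\top y=1$. Let $\mu$ be the product measure on sign vectors with mean $x/2$, and let $\mathcal E=\{\xi:\xi^\top y\ge1/4\}$. Under $\mu$, the variable $\xi^\top y$ has mean $1/2$ and is at most $\sqrt p$. Hence $\mu(\mathcal E)\ge1/(4\sqrt p)$.

The density of $\mu$ with respect to the uniform measure has second moment $\prod_a(1+x_a^2/4)\le e^{p/4}$. By Cauchy-Schwarz, $\mathcal E$ has uniform probability at least $e^{-p/4}/(16p)$.

The unit sphere of $N^*$ has a $1/(8\sqrt p)$-net, in that norm, of size at most $(17\sqrt p)^{p^2}$. Draw $64^p$ independent uniform sign vectors. For all integers $p\ge1$,

$$
64^p>16p^3e^{p/4}\log(17\sqrt p).
$$

So with positive probability, every net point $y'$ has a drawn vector $\xi$ with $\xi^\top y'\ge1/4$. For any $y$ on the sphere, a nearest net point then gives $\xi^\top y\ge1/4-\|y-y'\|_1\ge1/8$. ∎

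*Proof of Lemma 5.2.* Choose all columns independently and uniformly among the $2p^2$ signed basis vectors.

An off-diagonal entry of $\Gamma$ is an average of $T$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, property 1 fails with probability at most $s^2e^{-T/(2pk)}\le1/16$.

Fix $\sigma$ and put $Y=U_1\sigma$. Each coordinate $Y_a$ is an integer, and

$$
\mathbb EY_a^2=\frac k{p^2},\qquad\mathbb EY_a^4=\frac k{p^2}+\frac{3k(k-1)}{p^4}.
$$

Every integer $x$ satisfies $\max\{|x|-1,0\}^4\le x^4-x^2$. Summing over coordinates and applying Jensen's inequality gives $\mathbb E\|Y\|_\infty\le1+(3k^2/p^2)^{1/4}$. Also $\mathbb E\|Y\|\le\sqrt k$. Since $k\ge p$, we conclude that $\mathbb EN(Y)\le4\sqrt{k/p}$.

The average $\frac1T\sum_tN(U_t\sigma)$ depends on $kT$ independent columns, and changing one of them changes it by at most $2/T$. By the bounded differences inequality [16], it exceeds its mean by $\sqrt{k/p}$ with probability at most

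$$
\exp\Big(-\frac{2k/p}{kT(2/T)^2}\Big)=e^{-T/(2p)}\le(2s)^{-4k}.
$$

There are at most $(2s)^k$ vectors $\sigma$, so property 2 fails with probability at most $1/8$. Both properties therefore hold for some choice of the matrices. ∎

## References

1. G. Ambrus, R. Bozzai. Colorful vector balancing. *Mathematika*, 2024.
2. J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1976.
3. R. Bozzai, V. Reis, T. Rothvoss. The vector balancing constant for zonotopes. *FOCS*, 2023.
4. E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.
5. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
6. M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
7. B. Dubois-Taine, A. d'Aspremont. Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. arXiv:2406.18282.
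8. B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637.
9. A. Garnaev, E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 1984.
10. T. Kerdreux, I. Colin, A. d'Aspremont. An approximate Shapley-Folkman theorem. arXiv:1712.08559.
11. A. Levy, H. Ramadas, T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.
12. A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.
13. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
14. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
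15. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
16. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
17. J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.
18. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
19. M. Udell, S. Boyd. Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.*, 2016.
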